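\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\ww}{\bm{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{An Exact Convergence Criterion for Bregman Alternating Minimization with Arbitrary Block Orders and Unbounded Proximal Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
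We study the Unified Bregman Alternating Minimization Algorithm (UBAMA) of He and Zhang for generalized difference-of-convex (DC) programming. Its bounded sequences are known to converge under the Kurdyka--{\L}ojasiewicz (K{\L}) property when two blocks alternate and the proximal parameters stay bounded. We allow any number of blocks, any order of updates and unbounded proximal parameters, and we determine exactly which schedules preserve convergence. To each schedule we attach an effective time $\tau(s)$, where $s$ is the sum of the step sizes. Finite length and convergence to a critical point hold for all K{\L} problems if and only if $\liminf \tau(s)/s>0$. They hold for all problems with K{\L} exponent $\vartheta\in(1/2,1)$ if and only if $\int_1^\infty s^{-1/2}\tau(s)^{-1/(4\vartheta-2)}\,ds<\infty$, and for exponent $1/2$ if and only if $\tau(s)/\log s\to\infty$. Convergence rates are expressed through $\tau$. For every schedule that violates a criterion, we construct a smooth problem of the corresponding class with a bounded divergent sequence.
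\end{abstract}

\section{Introduction}\label{sec:intro}
Many models in imaging and data analysis combine nonsmooth DC regularizers on separate groups of variables with a smooth term that couples the groups. For $p\ge2$ blocks $x=(x_1,\dots,x_p)$, with $x_i\in\RR^{n_i}$, they take the form
\begin{equation}\label{eq:problem}
\min_x\ \Big\{\Phi(x):=\sum_{i=1}^p\big(f_i(x_i)-g_i(x_i)\big)+\underbrace{h^+(x)-h^-(x)}_{h(x)}\Big\},
\end{equation}
where $f_i$ is lower semicontinuous, $g_i$ is convex and $h^\pm$ are smooth. For $p=2$, He and Zhang \cite{HZ} proposed UBAMA. Each of its steps linearizes $g_i$ and $h^-$, adds a Bregman proximal term and minimizes over one block. The scheme includes proximal alternating minimization \cite{ABRS} and PALM \cite{BST}. The main theorem of \cite{HZ} says that a bounded UBAMA sequence has finite length and converges to a critical point, provided that a surrogate $\Psi$ of $\Phi$ is a K{\L} function. Its proof uses two properties of the schedule: the blocks alternate, and the proximal parameters are bounded above.

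Both restrictions have been relaxed for related methods. Essentially cyclic orders, in which every block is visited within a fixed number of steps, are treated in \cite{CPR,XY,LTP}. Frankel, Garrigos and Peypouquet \cite{FGP} allow vanishing step sizes in the cyclic forward--backward method, as long as the metrics of all blocks remain on a common scale. They also allow errors and Hilbert spaces, which we do not consider. The recent preprint \cite{Rand} proves whole-sequence convergence of proximal linearization for randomized schedules with unbounded gaps. Other developments concern inertia \cite{PZHL} and entropy-type kernels \cite{CFS}. The conditions on the schedule in these convergence theorems are sufficient conditions. The counterexamples in \cite{Powell,BP} concern exact cyclic minimization without proximal terms. To our knowledge, no published result decides, for an arbitrary given schedule, whether the K{\L} convergence theorem is true.

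In this paper, we answer that question. A step with proximal parameter $c_k$ is given the duration $1/c_k$, so that a schedule divides the time axis among the blocks. From this division we compute an effective time $\tau(s)$, see Definition~\ref{def:clock}. Theorems~\ref{thm:main} and \ref{thm:nec} show that the conclusion of \cite{HZ} holds throughout a class of problems in the following table \emph{if and only if} the schedule satisfies the condition next to it.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Hypothesis on $\Psi$ & Condition on the schedule, as $s\to\infty$\\
\midrule
(a) & K{\L} function & $\liminf\tau(s)/s>0$\\[2pt]
(b) & some K{\L} exponent at each point & $\log\tau(s)/\log s\to1$\\[2pt]
(c) & K{\L} exponent $\vartheta\in(1/2,1)$ & $\int_1^\infty s^{-1/2}\tau(s)^{-1/(4\vartheta-2)}\,ds<\infty$\\[2pt]
(d) & K{\L} exponent $1/2$ & $\tau(s)/\log s\to\infty$\\
\bottomrule
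\end{tabular}
\end{center}
No monotonicity, growth law or randomness of the schedule is assumed. The theorem of \cite{HZ} is a special case of sufficiency in (a). The criteria are finer than any condition on the gaps between updates: Remark~\ref{rem:three} gives two schedules with the same update counts and asymptotically equal gaps, of which one works for all $\vartheta<3/4$ and the other fails already for $\vartheta=1/2$.

Two ideas drive the proofs. For a general schedule, the usual relative error bound is not available at the iterates. We therefore apply the K{\L} inequality at a point assembled from blocks of different iterates. For the converse, we steer a large partial gradient from block to block so that it almost always lies in a block that is not being updated. The effective time measures the decrease of the objective that such steering cannot avoid.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:alg} describes the algorithm and the effective time, with remarks on special cases. Section~\ref{sec:conv} proves convergence and rates, and Section~\ref{sec:ex} proves necessity and gives a polynomial example. Section~\ref{sec:con} concludes.

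\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the Lebesgue measure of $A\subset\RR$, and $a\asymp b$ if $a/b$ lies between two positive constants. The point $(u,x_{-i})$ is $x$ with its $i$th block replaced by $u$.

The symbol $\partial$ denotes the limiting subdifferential \cite{RW}. We use Fermat's rule, the exact rules for separable sums and for adding a $C^1$ function, and closedness: if $u^n\to u$, $f(u^n)\to f(u)$ and $\partial f(u^n)\ni v^n\to v$, then $v\in\partial f(u)$. For a finite convex function $g$ with conjugate $g^*$,
\begin{equation}\label{eq:FY}
\xi\in\partial g(u)\iff u\in\partial g^*(\xi)\iff g(u)+g^*(\xi)=\langle u,\xi\rangle .
\end{equation}
For a differentiable $\psi$, we put $\B_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$.

\begin{definition}
A \emph{desingularizing function} is a continuous concave $\phi:[0,\zeta)\to\RR_+$ with $\phi(0)=0$ that is $C^1$ on $(0,\zeta)$ with $\phi'>0$. A proper lower semicontinuous $f$ has the \emph{K{\L} property} at $\bar u\in\dom\partial f$ if, for some such $\phi$,
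\begin{equation}\label{eq:KL}
\phi'\big(f(u)-f(\bar u)\big)\dist\big(0,\partial f(u)\big)\ge1
\end{equation}
for all $u$ near $\bar u$ with $f(\bar u)<f(u)<f(\bar u)+\zeta$. It has \emph{exponent} $\vartheta\in[0,1)$ at $\bar u$ if one can take $\phi(r)=ar^{1-\vartheta}$. It is a \emph{K{\L} function} (with exponent $\vartheta$) if this holds at every point of $\dom\partial f$.
\end{definition}

An exponent can always be increased. Semialgebraic functions have an exponent at each point \cite{ABRS}.

\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{lem:UKL}
Let $f$ be proper and lower semicontinuous, constant on a compact set $\Gamma$, and have the K{\L} property at each point of $\Gamma$. Then there are $\varepsilon,\zeta>0$ and a desingularizing function $\phi$ such that \eqref{eq:KL} holds whenever $\bar u\in\Gamma$, $\dist(u,\Gamma)<\varepsilon$ and $f(\bar u)<f(u)<f(\bar u)+\zeta$.
\end{lemma}

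If $f$ has an exponent at each point of $\Gamma$, then $\phi$ can be taken of power type: cover $\Gamma$ by finitely many K{\L} neighborhoods and use the largest of their exponents.

The last tool is a nonnegative version of the $C^{1,1}$ Whitney extension theorem. The formula in its proof is that of Azagra, Le Gruyer and Mudarra \cite{ALM}.

\begin{lemma}\label{lem:ext}
Let $X_k,P_k$ be points of a Euclidean space, $F_k\in\RR$ and $A>0$. Suppose that $\|P_k\|^2\le AF_k$ for all $k$ and that, for $k<m$,
\begin{equation}\label{eq:whitney}
\|P_m-P_k\|\le A\|X_m-X_k\|,\qquad |F_m-F_k-\langle P_k,X_m-X_k\rangle|\le A\|X_m-X_k\|^2 .
\end{equation}
Then there is a function $F\ge0$ with $8A$-Lipschitz gradient such that $F(X_k)=F_k$ and $\nabla F(X_k)=P_k$ for all $k$.
\end{lemma}

\begin{proof}
Let $Q_k^\pm(X)=F_k+\langle P_k,X-X_k\rangle\pm4A\|X-X_k\|^2$. By \eqref{eq:whitney}, the affine parts with indices $k$ and $m$ differ by at most $2A(\|X-X_k\|+\|X-X_m\|)^2$. Hence $Q_m^-\le Q_k^+$ for all $k,m$. Also $Q_k^+\ge0$. The function $U=\inf_kQ_k^++4A\|\cdot\|^2\ge0$ is an infimum of quadratics with Hessian $16AI$. So $U^*$ is proper and $(16A)^{-1}$-strongly convex, and $U^{**}$ is convex with $16A$-Lipschitz gradient. Thus $F=U^{**}-4A\|\cdot\|^2$ has an $8A$-Lipschitz gradient. The convex functions $4A\|\cdot\|^2$ and $Q_k^-+4A\|\cdot\|^2$ lie below $U$, hence below $U^{**}$. Therefore $\max\{0,Q_k^-\}\le F\le Q_k^+$, which proves the claim.
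\end{proof}

\section{The algorithm with a general schedule}\label{sec:alg}
A \emph{schedule} is a sequence $(i_k,c_k)_{k\ge0}$ of blocks $i_k\in\{1,\dots,p\}$ and proximal parameters $c_k\ge1$. The number $c_k$ gives the size of the $k$th kernel up to a constant factor (Assumption~\ref{ass:kernel}), so the lower bound $1$ is only a normalization of the positive lower bound used in \cite{HZ}.

\begin{algo}[UBAMA with a schedule]\label{alg}
Take $x^0\in\dom\Phi$. For $k=0,1,\dots$, put $i=i_k$, choose $\xi^k\in\partial g_i(x_i^k)$, keep $x_{-i}^{k+1}=x_{-i}^k$, and choose
\[
x_i^{k+1}\in\arg\min_u\Big\{f_i(u)+h^+(u,x_{-i}^k)-\big\langle u-x_i^k,\xi^k+\nabla_ih^-(x^k)\big\rangle+\B_{\psi_k}(u,x_i^k)\Big\}.
\]
\end{algo}

We lay the steps on a time axis by setting
\[
t_k=1/c_k\in(0,1],\qquad s_k=t_0+\dots+t_{k-1},\qquad A_i=\bigcup_{k:\,i_k=i}[s_k,s_{k+1}).
\]
Throughout, we assume that $s_k\to\infty$ and that every block occurs at least once. Nothing is lost by this. Otherwise $|A_i|<\infty$ for some $i$, and for $\Phi=h^+=\frac12\|\cdot\|^2$ and $\psi_k=\frac{c_k}2\|\cdot\|^2$ a nonzero block $x_i^0$ does not converge to $0$.

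\begin{definition}\label{def:clock}
For $s\ge0$, let $d(s)$ be the solution $d>0$ of
\begin{equation}\label{eq:d}
d\cdot\min_{1\le i\le p}\big|A_i\cap(s-d,s+d)\big|=1 .
\end{equation}
The interval $J(s)=(s-d(s),s+d(s))$ is the \emph{window} at $s$. The \emph{effective time} is
\[
\tau(s)=\int_0^s\frac{d\sigma}{d(\sigma)^2}.
\]
\end{definition}

The left side of \eqref{eq:d} is continuous in $d$, unbounded, and strictly increasing once it is positive, so $d(s)$ is well defined. The definition is modeled on the critical radius of a Schr\"odinger potential, known as Otelbaev's function in one dimension; see also \cite{Shen}.

\begin{lemma}\label{lem:clock}
The following assertions hold.
\begin{enumerate}
\item[\rm(i)] The function $d$ is $1$-Lipschitz and $d\ge1$.
\item[\rm(ii)] Every interval $[s',s'']\subset\RR_+$ contains disjoint windows $J(\sigma_n)$ with
$\sum_n1/d(\sigma_n)\ge\frac18(\tau(s'')-\tau(s'))-2$.
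\item[\rm(iii)] If $\sigma'=\sigma+d(\sigma)/2$, then $(\sigma,\sigma')\subset J(\sigma)\cap J(\sigma')$ and $1/d(\sigma)\le\frac92(\tau(\sigma')-\tau(\sigma))$.
\item[\rm(iv)] Let $N(s)$ be the largest number of nonoverlapping intervals $I\subset[0,s]$ with $\min_i|A_i\cap I|\ge1$. Then $N(s)^2/s\le\tau(s)\le16N(s)+24$. If $p=2$, then also $\tau(s)\ge N(s)/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The minimum in \eqref{eq:d} is at most $2d/p\le d$, so $d\ge1$. The interval with center $s'$ and radius $d(s)+|s-s'|$ contains $J(s)$, so $d(s')\le d(s)+|s-s'|$.

(ii) Choose $\sigma_n$ successively to minimize $d$ among the points of $[s',s'']$ whose windows miss those already chosen. These sets of points are compact, and the process stops because $d\ge1$. Each $\sigma\in[s',s'']$ has a window that meets some $J(\sigma_n)$ with $d(\sigma_n)\le d(\sigma)$. Then $d(\sigma)\ge\max\{d(\sigma_n),|\sigma-\sigma_n|/2\}$. The integral over $\RR$ of the inverse square of this maximum is $8/d(\sigma_n)$. Hence $\tau(s'')-\tau(s')\le8\sum_n1/d(\sigma_n)$. Finally, discard the at most two windows that contain $s'$ or $s''$.

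(iii) By (i), $d(\sigma)/2\le d\le3d(\sigma)/2$ on $[\sigma,\sigma']$. Both claims follow.

(iv) Group consecutive windows from (ii) so that the sum of $1/d(\sigma_n)$ in each group lies in $[1,2)$, with a remainder below $1$. Each group spans an interval counted by $N$, which gives the upper bound. An interval $I$ counted by $N$ has $|I|\ge2$, and $d\le|I|$ on $I$. So $\tau$ increases by at least $1/|I|$ on $I$, and the Cauchy--Schwarz inequality gives $\tau(s)\ge N(s)^2/s$.

For $p=2$, we show that $\tau$ increases by at least $1/9$ on $I$. If $d\le2$ somewhere on $I$, this follows from (i). Otherwise, let $\sigma_0=\inf I$ and $\sigma_{n+1}=\sigma_n+d(\sigma_n)/2$, and let $\sigma_m$ be the last of these points in $I$, which we take closed. Consecutive windows overlap in length greater than $1$, while $1/d(\sigma_n)+1/d(\sigma_{n+1})<1$ for $n<m$. As there are only two blocks, the same block attains the minimum in \eqref{eq:d} at $\sigma_0,\dots,\sigma_m$. These windows cover $I$, so $\sum_{n\le m}1/d(\sigma_n)\ge1$. Thus $\sum_{n<m}1/d(\sigma_n)\ge1/2$, and (iii) applies.
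\end{proof}

The next remarks evaluate conditions (a)--(d) of Section~\ref{sec:intro} for some schedules.

\begin{remark}\label{rem:linear}
By Lemma~\ref{lem:clock}(iv), condition (a) is equivalent to $\liminf N(s)/s>0$. It holds for essentially cyclic orders with bounded $c_k$. It also holds for cyclic orders whose parameters have bounded ratios within each sweep, however they vary between sweeps.

It holds almost surely for every stationary ergodic schedule in which each block has positive probability, with no moment condition on $c_k$. Indeed, there is an $m$ such that, with positive probability, $m$ consecutive steps give each block time at least $1$. The ergodic theorem then yields $\liminf N(s_k)/k>0$, and $s_k\le k$.
\end{remark}

\begin{remark}
For two blocks, $\tau$ may be replaced by the count $N$ in all four conditions. Suppose that the blocks alternate, with parameters $n^a$ and $n^b$ in sweep $n$, where $0\le a\le b<1$. Then $N(s)\asymp s^{(1-b)/(1-a)}$. Condition (a) holds exactly when $a=b$, and (c) holds exactly when $1-b>(2\vartheta-1)(1-a)$.
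\end{remark}

\begin{remark}\label{rem:three}
For three blocks, $N$ does not determine $\tau$. Let $c_k=1$, and let round $j$ consist of the blocks
\[
\underbrace{1,\dots,1}_{2j},2,3\qquad\text{or}\qquad\underbrace{1,\dots,1}_{j},2,\underbrace{1,\dots,1}_{j},3 .
\]
In both cases $s\asymp j^2$ and $N\asymp j$. In the first schedule, each string $1,2,3$ adds at least $1/3$ to $\tau$. So $\tau(s)\asymp\sqrt s$, and (c) holds exactly when $\vartheta<3/4$. In the second, $d\asymp j$ during round $j$, because each window meets both $A_2$ and $A_3$. So $\tau(s)\asymp\log s$, and even (d) fails.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
We work under the following assumptions.

\begin{assumption}\label{ass:data}
Each $f_i$ is proper and lower semicontinuous, and each $g_i$ is finite and convex. The functions $h^\pm$ are $C^1$, and $\nabla h$ is Lipschitz continuous on bounded sets.
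\end{assumption}

\begin{assumption}\label{ass:kernel}
There is $\Lambda\ge1$ such that, for all $k$, the function $\chi_k=\psi_k+h^-(\cdot,x^k_{-i_k})$ is $(c_k/\Lambda)$-strongly convex and has a $\Lambda c_k$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:cont}
For each block $i$ with $\sup\{c_k:i_k=i\}=\infty$, we have $f_i(u^n)\to f_i(u)$ whenever $u^n\to u\in\dom f_i$ and $\dist(0,\partial f_i(u^n))$ is bounded.
\end{assumption}

Assumption~\ref{ass:cont} is void for bounded parameters. It holds if $f_i$ is convex or continuous on its domain. In \cite{HZ}, the kernels have uniformly Lipschitz gradients, and their moduli of convexity exceed the bounded block Lipschitz constants of $\nabla h^-$ by a fixed amount. That setting is therefore the case $p=2$, $c_k=1$ with alternating blocks, for which $\tau(s_k)\asymp k$.

As in \cite{HZ} (see also \cite{LPT}), we use the surrogate
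\[
\Psi(\ww)=\sum_{i=1}^p\big(f_i(x_i)+g_i^*(\xi_i)-\langle x_i,\xi_i\rangle\big)+h(x),\qquad \ww=(x,\xi).
\]
Its subdifferential is the product of the sets $\partial f_i(x_i)-\xi_i+\nabla_ih(x)$ and $\partial g_i^*(\xi_i)-x_i$. By \eqref{eq:FY}, $0\in\partial\Psi(x,\xi)$ implies that $x$ is \emph{critical} in the DC sense:
\begin{equation}\label{eq:crit}
0\in\partial f_i(x_i)+\nabla_ih(x)-\partial g_i(x_i),\qquad i=1,\dots,p.
\end{equation}
These are the inclusions derived in \cite{HZ}. They give $0\in\partial\Phi(x)$ when the $g_i$ are differentiable.

In this section, Assumptions \ref{ass:data}--\ref{ass:cont} hold and $\{x^k\}$ is a bounded sequence generated by Algorithm~\ref{alg}. Then $\{\xi^k\}$ is bounded too. Let $L$ be a Lipschitz constant of $\nabla h$ on a product of balls containing $\{x^k\}$. The positive constants $c,C$ may depend on the sequence and change from line to line. Put
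\[
\Delta_k=x^{k+1}-x^k,\qquad\delta_k=\Phi(x^k)-\Phi(x^{k+1}).
\]

\begin{lemma}\label{lem:descent}
With $i=i_k$ and $e_k=g_i(x_i^{k+1})-g_i(x_i^k)-\langle\xi^k,x_i^{k+1}-x_i^k\rangle\ge0$, we have
\begin{equation}\label{eq:descent}
\delta_k\ge\frac{c_k}{2\Lambda}\|\Delta_k\|^2+e_k .
\end{equation}
Hence $\Phi(x^k)$ decreases to a finite limit $\Phi^\infty$. With $r_k=\Phi(x^k)-\Phi^\infty$ and $a\le b$,
\begin{equation}\label{eq:CS}
\sum_{k=a}^{b-1}\|\Delta_k\|\le\big(2\Lambda(s_b-s_a)(r_a-r_b)\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, the objective of the $k$th subproblem is
\begin{equation}\label{eq:sub}
f_i(u)+h(u,x_{-i}^k)-\langle\xi^k,u\rangle+\B_{\chi_k}(u,x_i^k).
\end{equation}
Comparing its values at $x_i^{k+1}$ and $x_i^k$ gives \eqref{eq:descent}. The limit is finite because $\Phi$ is lower semicontinuous and $\{x^k\}$ is bounded. The Cauchy--Schwarz inequality gives \eqref{eq:CS}.
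\end{proof}

For $s\ge0$, let $k=a(s),\dots,b(s)-1$ be the steps whose time intervals meet $J(s)$. Put
\[
D(s)=d(s)\,\big(r_{a(s)}-r_{b(s)}\big).
\]
The next lemma replaces the relative error bound.

\begin{lemma}\label{lem:test}
There is a bounded family of points $\ww(s)=(\hat x(s),\hat\xi(s))$ and a constant $C_1$ such that, for all $s\ge0$,
\[
\|\hat x(s)-x^{b(s)}\|^2+\dist\big(0,\partial\Psi(\ww(s))\big)^2+\big|\Psi(\ww(s))-\Phi(x^{b(s)})\big|\le C_1D(s).
\]
\end{lemma}

\begin{proof}
We omit the argument $s$. Let $\ell=\sum_{k=a}^{b-1}\|\Delta_k\|$. Since $s_b-s_a\le2d+2\le4d$, we have $\ell^2\le8\Lambda D$. For each $i$, let $m_i$ minimize $c_k\|\Delta_k\|$ among the steps $k\in[a,b)$ of block $i$. These steps have total duration at least $1/d$, so
\[
\frac1d\big(c_{m_i}\|\Delta_{m_i}\|\big)^2\le\sum_{k=a}^{b-1}c_k\|\Delta_k\|^2\le2\Lambda(r_a-r_b).
\]
Set $\hat x_i=x_i^{m_i+1}$ and $\hat\xi_i=\xi^{m_i}$. Then $\|\hat x-x^k\|\le\ell$ for $a\le k\le b$.

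Fermat's rule for \eqref{eq:sub} shows that $\partial f_i(\hat x_i)-\hat\xi_i+\nabla_ih(\hat x)$ contains
\[
\nabla_ih(\hat x)-\nabla_ih(x^{m_i+1})-\nabla\chi_{m_i}(x_i^{m_i+1})+\nabla\chi_{m_i}(x_i^{m_i}),
\]
whose norm is at most $L\ell+\Lambda\sqrt{2\Lambda D}$. By \eqref{eq:FY}, the set $\partial g_i^*(\hat\xi_i)-\hat x_i$ contains $x_i^{m_i}-\hat x_i$, whose norm is at most $\ell$. This bounds the second term.

It remains to compare the values. By \eqref{eq:FY}, $\Psi(\ww)=\Phi(\hat x)+\sum_ie_{m_i}$. Let $\mathcal K=\{k\in[a,b):k>m_{i_k}\}$. Then $x^b-\hat x=\sum_{k\in\mathcal K}\Delta_k$. Since $\Phi-h$ is separable, telescoping in each block gives
\[
\Phi(\hat x)-\Phi(x^b)=\sum_{k\in\mathcal K}\delta_k+\sum_{k\in\mathcal K}\big(h(x^{k+1})-h(x^k)\big)+h(\hat x)-h(x^b).
\]
Replace each difference of values of $h$ by its linearization with the gradient $\nabla h(x^b)$. The linear terms cancel, and the total error is at most $2L\ell^2$. Moreover, $m_i\notin\mathcal K$ and $0\le e_{m_i}\le\delta_{m_i}$. Hence $|\Psi(\ww)-\Phi(x^b)|\le r_a-r_b+2L\ell^2\le CD$.
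\end{proof}

\begin{lemma}\label{lem:limit}
Suppose that $\tau(s)\to\infty$. Then $a(s)\to\infty$, and the following assertions hold.
\begin{enumerate}
\item[\rm(i)] $\liminf_{s\to\infty}D(s)=0$.
\item[\rm(ii)] If $\sigma_n\to\infty$, $D(\sigma_n)\to0$ and $\ww(\sigma_n)\to\bar\ww$, then $\Psi(\bar\ww)=\Phi^\infty$ and $0\in\partial\Psi(\bar\ww)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clock}(ii), every $A_i$ has infinite measure. Hence \eqref{eq:d} forces $s-d(s)\to\infty$, and so $a(s)\to\infty$.

(i) For any $k$, Lemma~\ref{lem:clock}(ii) gives finitely many disjoint windows in $[s_k,\infty)$ with $\sum_n1/d(\sigma_n)\ge1$. Each step meets at most two of them, so $\sum_nD(\sigma_n)/d(\sigma_n)\le2r_k$. Thus $D(\sigma_n)\le2r_k$ for some $n$.

(ii) Write $\bar\ww=(\bar x,\bar\xi)$. Lemma~\ref{lem:test} gives $\Psi(\ww(\sigma_n))\to\Phi^\infty$ and $\dist(0,\partial\Psi(\ww(\sigma_n)))\to0$. By closedness, it suffices to show that $\Psi(\ww(\sigma_n))\to\Psi(\bar\ww)$. Lower semicontinuity gives $\bar x_i\in\dom f_i$. Since $x_i^{m_i}\to\bar x_i$ and $\hat\xi_i\in\partial g_i(x_i^{m_i})$, we have $\bar\xi_i\in\partial g_i(\bar x_i)$. Then \eqref{eq:FY} yields $g_i^*(\hat\xi_i)\to g_i^*(\bar\xi_i)$.

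If the parameters of block $i$ are unbounded, Assumption~\ref{ass:cont} gives $f_i(\hat x_i)\to f_i(\bar x_i)$. If they are bounded, the smooth part of \eqref{eq:sub} is Lipschitz on bounded sets, uniformly over the steps of this block. Minimality then gives $f_i(\hat x_i)\le f_i(\bar x_i)+C\|\hat x_i-\bar x_i\|$, and lower semicontinuity gives the same conclusion.
\end{proof}

We now bound the effective time during which the objective can stay above a given level. If $r_k=0$ for some $k$, the sequence is constant from that index on. We exclude this case in the next lemma.

\begin{lemma}\label{lem:band}
Suppose that $\Psi$ is a K{\L} function, $\tau(s)\to\infty$ and all $r_k>0$. For $k_0$ large enough, put $\lambda_n=2^{-n}r_{k_0}$ and $k_n=\min\{k\ge k_0:r_k\le\lambda_n\}$. There is a desingularizing function $\phi$ such that
\begin{equation}\label{eq:band}
\tau(s_{k_{n+1}})\le C\sum_{m=0}^n\big(1+\lambda_m\phi'(\lambda_{m+2})^2\big),\qquad n\ge0 .
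\end{equation}
If $\Psi$ has exponent $\vartheta$, one can take $\phi(r)=ar^{1-\vartheta}$. If $\Psi$ has an exponent at each point, the same holds for some $\vartheta\in(1/2,1)$.
\end{lemma}

\begin{proof}
We first claim that, for a suitable $\phi$ and all large $s$,
\begin{equation}\label{eq:win}
D(s)\ge c\,\mu(r_{b(s)}),\qquad \mu(r):=\min\{r,\phi'(r/2)^{-2}\}.
\end{equation}
This is clear outside the set $\mathcal E=\{s:C_1D(s)\le r_{b(s)}/2\}$, so we may assume that $\mathcal E$ is unbounded. Let $\Gamma$ be the set of cluster points of $\ww(s)$ as $s\to\infty$ in $\mathcal E$. It is compact, and $\dist(\ww(s),\Gamma)\to0$ along $\mathcal E$. By Lemma~\ref{lem:limit}(ii), $\Gamma\subset\dom\partial\Psi$ and $\Psi=\Phi^\infty$ on $\Gamma$. Take $\phi$ from Lemma~\ref{lem:UKL}, of power type when exponents exist. For $s\in\mathcal E$, Lemma~\ref{lem:test} gives
\[
\tfrac12r_{b(s)}\le\Psi(\ww(s))-\Phi^\infty\le\tfrac32r_{b(s)}.
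\]
As $\phi'$ is nonincreasing, the K{\L} inequality gives $1\le\phi'(r_{b(s)}/2)^2C_1D(s)$ for large $s\in\mathcal E$. This proves \eqref{eq:win}.

Suppose that $k_{m+1}>k_m$, and apply Lemma~\ref{lem:clock}(ii) to $[s_{k_m},s_{k_{m+1}-1}]$. Each resulting window has $r_{b(\sigma_n)}>\lambda_{m+1}$, and each step meets at most two of these windows. Since $\mu$ is nondecreasing,
\[
c\,\mu(\lambda_{m+1})\sum_n\frac1{d(\sigma_n)}\le\sum_n\frac{D(\sigma_n)}{d(\sigma_n)}\le2(\lambda_m-\lambda_{m+1})=\lambda_m .
\]
The remaining step $k_{m+1}-1$ adds at most $1$ to $\tau$. Hence
\[
\tau(s_{k_{m+1}})-\tau(s_{k_m})\le C\big(1+\lambda_m\phi'(\lambda_{m+2})^2\big).
\]
This is trivial if $k_{m+1}=k_m$. Summation gives \eqref{eq:band}.
\end{proof}

We can now prove the convergence theorem. For $\vartheta\in(1/2,1)$ we write $\omega=1/(2\vartheta-1)>1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data}--\ref{ass:cont} hold, and let $\{x^k\}$ be a bounded sequence generated by Algorithm~\ref{alg}. Suppose that one of the following holds.
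\begin{enumerate}
\item[\rm(a)] $\Psi$ is a K{\L} function, and $\liminf_{s\to\infty}\tau(s)/s>0$.
\item[\rm(b)] $\Psi$ has a K{\L} exponent at each point of $\dom\partial\Psi$, and $\log\tau(s)/\log s\to1$.
\item[\rm(c)] $\Psi$ is a K{\L} function with exponent $\vartheta\in(1/2,1)$, and $\int_1^\infty s^{-1/2}\tau(s)^{-\omega/2}\,ds<\infty$.
\item[\rm(d)] $\Psi$ is a K{\L} function with exponent $1/2$, and $\tau(s)/\log s\to\infty$.
\end{enumerate}
Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a point $x^*$ satisfying \eqref{eq:crit}.
\end{theorem}

\begin{proof}
Each condition implies $\tau(s)\to\infty$. To prove finite length, we may assume that all $r_k>0$.

In case (a), $s\le C\tau(s)$ for large $s$. By \eqref{eq:CS} and \eqref{eq:band},
\[
\sum_{k=k_n}^{k_{n+1}-1}\|\Delta_k\|\le C\big(\lambda_n\tau(s_{k_{n+1}})\big)^{1/2}\le C\sum_{m=0}^n2^{-(n-m)/2}\big(\lambda_m^{1/2}+\lambda_m\phi'(\lambda_{m+2})\big).
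\]
Concavity gives $\lambda_m\phi'(\lambda_{m+2})\le8(\phi(\lambda_{m+2})-\phi(\lambda_{m+3}))$. The right side above is therefore a convolution of two summable sequences, and the length is finite.

In the other cases $\phi(r)=ar^{1-\vartheta}$. The right side of \eqref{eq:band} is at most $C\lambda_n^{-1/\omega}$ if $\vartheta>1/2$, and at most $C(n+1)$ if $\vartheta=1/2$. Since $r_k\le\lambda_n$ for $k_n\le k<k_{n+1}$, we obtain
\begin{equation}\label{eq:value}
r_k\le C\varrho(s_k),\qquad\varrho(s):=\begin{cases}\tau(s)^{-\omega},&\vartheta>1/2,\\ e^{-c\tau(s)},&\vartheta=1/2.\end{cases}
\end{equation}
For large $k$ and each $j\ge0$, apply \eqref{eq:CS} to the steps $l$ with $2^js_k\le s_l<2^{j+1}s_k$. As $\varrho$ is decreasing,
\begin{equation}\label{eq:tail}
\sum_{l\ge k}\|\Delta_l\|\le C\sum_{j\ge0}\big(2^js_k\,\varrho(2^js_k)\big)^{1/2}\le C\int_{s_k/2}^\infty\Big(\frac{\varrho(s)}s\Big)^{1/2}ds .
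\end{equation}
The integral is finite under each of (b), (c) and (d).

Thus $x^k\to x^*$ in all cases. By Lemma~\ref{lem:limit}(i) and boundedness, there are $\sigma_n\to\infty$ such that $D(\sigma_n)\to0$ and $\ww(\sigma_n)$ converges. By Lemma~\ref{lem:test}, the limit has the form $(x^*,\xi^*)$. Lemma~\ref{lem:limit}(ii) gives $0\in\partial\Psi(x^*,\xi^*)$, and \eqref{eq:crit} follows.
\end{proof}

The estimates \eqref{eq:value} and \eqref{eq:tail} also prove the following rates.

\begin{theorem}
In cases {\rm(c)} and {\rm(d)} of Theorem~\ref{thm:main}, with $\varrho$ as in \eqref{eq:value},
\[
\Phi(x^k)-\Phi^\infty=O\big(\varrho(s_k)\big),\qquad\|x^k-x^*\|=O\Big(\int_{s_k/2}^\infty\sqrt{\varrho(s)/s}\,ds\Big).
\]
If also $\liminf\tau(s)/s>0$, then $\|x^k-x^*\|$ is $O\big(s_k^{-(1-\vartheta)/(2\vartheta-1)}\big)$ in case {\rm(c)} and $O(e^{-cs_k})$ in case {\rm(d)}.
\end{theorem}

For $s_k=k$, these are the sublinear and linear rates of \cite{HZ}.

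\section{Counterexamples}\label{sec:ex}
In this section, we show that none of the four conditions can be weakened, for any schedule. We then give a polynomial problem on the borderline of (c).

\subsection{Smooth problems for arbitrary schedules}
We take $f_i=g_i=0$, $h^+=0$, $h^-=-h$ and $\psi_k=\frac{c_k}2\|\cdot\|^2$. Algorithm~\ref{alg} becomes
\begin{equation}\label{eq:bgd}
x_{i_k}^{k+1}=x_{i_k}^k-t_k\nabla_{i_k}h(x^k).
\end{equation}
If $\nabla h$ is $\frac12$-Lipschitz, Assumptions \ref{ass:data}--\ref{ass:cont} hold with $\Lambda=2$. Here $\Psi(x,0)=h(x)$ and $\Psi=+\infty$ for $\xi\ne0$, so $\Psi$ has the same K{\L} properties as $h$.

We will prescribe the sequence and its gradients first, and then interpolate. As in the classical examples of nonconvergent descent (see \cite{AMA}), the sequence winds toward a circle. To keep the K{\L} inequality, we store a large partial gradient in idle blocks, a phenomenon familiar from Powell's example \cite{Powell}. The following weights say where to store it.

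\begin{lemma}\label{lem:weights}
There are Lipschitz functions $\rho_1,\dots,\rho_p\ge0$ on $\RR_+$ with $\sum_i\rho_i=1$ and $|\rho_i'|\le3/d$ almost everywhere, such that, for an absolute constant $C$ and all $s'\le s''$,
\[
\sum_{k:\,s'\le s_k\le s''}t_k\rho_{i_k}(s_k)\le C\big(1+\tau(s'')-\tau(s')\big).
\]
\end{lemma}

\begin{proof}
Let $\sigma_0=0$, $d_n=d(\sigma_n)$ and $\sigma_{n+1}=\sigma_n+d_n/2$. Let $j_n$ attain the minimum in \eqref{eq:d} at $\sigma_n$. Take the piecewise linear hat functions of the grid $\{\sigma_n\}$, and let $\rho_i$ be the sum of the hats with $j_n=i$. On $[\sigma_n,\sigma_{n+1}]$ we have $|\rho_i'|\le2/d_n\le3/d$.

By Lemma~\ref{lem:clock}(iii), the $n$th hat vanishes outside $J(\sigma_n)$. Consider the steps of block $j_n$ that start where this hat is positive. Those that end by $\sigma_{n+1}$ have total duration at most $1/d_n$. There is at most one more, and the hat is at most $2/d_n$ at its start. So the $n$th hat contributes at most $3/d_n\le3$ to the sum. All but at most four of the contributing hats have $[\sigma_n,\sigma_{n+1}]\subset[s',s'']$, and Lemma~\ref{lem:clock}(iii) completes the proof.
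\end{proof}

\begin{lemma}\label{lem:construct}
There is $K\ge2$, depending only on $p$, with the following property. Put $\eta=K^{-5}$. Let $E:\RR_+\to\RR_+$ be $C^2$ and unbounded, with $0<E'\le1$ and $|E''|\le E'/K$. Let $\gamma:\RR_+\to(0,\infty)$ be $C^1$ and integrable, with $-\eta\gamma\le\gamma'\le0$. Define
\[
T(s)=E(s)+\int_0^s\frac{d\sigma}{(K+d(\sigma))^2},\qquad R(s)=\int_{T(s)}^\infty\gamma^2,
\]
and suppose that
\begin{equation}\label{eq:profile}
R(s)=O(s^{-3/4}),\qquad\sum_{l\ge0}\big(2^lR(2^l)\big)^{1/2}=\infty .
\end{equation}
Then there is a K{\L} function $h:(\RR^4)^p\to\RR_+$ with $\frac12$-Lipschitz gradient for which \eqref{eq:bgd} has a bounded divergent sequence. If $\gamma(T(s))/R(s)^\vartheta$ is bounded away from zero, then $h$ has exponent $\vartheta$.
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $p$, and $K$ is taken large in terms of these constants. Derivative bounds hold almost everywhere. A subscript $k$ on a function of $s$ denotes its value at $s_k$.

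\emph{Step 1: gradient sizes.} Put $\varepsilon=T'$ and $G=\gamma\circ T$, so that $R(s)=\int_s^\infty G^2\varepsilon$. The hypotheses and Lemma~\ref{lem:clock}(i) give
\begin{equation}\label{eq:basic}
\varepsilon\le2,\qquad|\varepsilon'|\le\frac{2\varepsilon}K,\qquad\frac1d\le2K\sqrt\varepsilon,\qquad|G'|\le\eta\varepsilon G,\qquad G^2\le2\eta R .
\end{equation}
Define
\[
v^i=G\,\frac{\rho_i+\varepsilon}{1+p\varepsilon},\qquad
\nu(s)^2=K^4G(s)^2\varepsilon(s)+\int_0^\infty e^{-\max\{s-\sigma,0\}/K}\,\frac{G(\sigma)^2\varepsilon(\sigma)}{1+\sigma}\,d\sigma,
\]
with $\nu>0$. Then $\sum_iv^i=G$, and
\begin{equation}\label{eq:nu}
|\nu'|\le\frac{2\nu}K,\qquad|(v^i)'|\le CKG\sqrt\varepsilon\le\frac{C\nu}K,\qquad K^4R(s)\le\int_s^\infty\nu^2\le2K^4R(s).
\end{equation}
For the last bound, integrate the second term of $\nu^2$ over $[s,\infty)$ and exchange the integrals. The part $\sigma\ge s$ contributes at most $KR(s)$. For $\sigma<s$ we have $G(\sigma)^2\le G(s)^2e^{(s-\sigma)/(2K)}$, so that part contributes at most $4K^2G(s)^2\le KR(s)$. The first and last bounds in \eqref{eq:nu} also give $\nu^2\le8K^3R$.

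The functions $\varepsilon,G,\nu$ change by at most an absolute factor during one step. Sums of their products over steps are therefore comparable to the corresponding integrals. Write $v_k=v^{i_k}(s_k)$. By Lemma~\ref{lem:weights} and $\tau'\le4K^2T'$, the steps with $T_l$ in a given unit interval satisfy $\sum t_l(\rho_{i_l}(s_l)+\varepsilon_l)\le CK^2$. Use $G\varepsilon/(1+2p)\le v^i\le G(\rho_i+\varepsilon)$, the monotonicity of $\gamma$, and $G^2\le2\eta R$ to obtain
\begin{equation}\label{eq:leak}
\sum_lt_lv_l<\infty,\qquad\frac{R_k}C\le\sum_{l\ge k}t_lG_lv_l\le CK^2R_k .
\end{equation}

\emph{Step 2: step lengths.} Put $\alpha_k=t_k(\nu_k+v_k)$ and $H_k=\sum_{l<k}\alpha_l$. Let $m_l=R(2^l)-R(2^{l+1})$. For $s\le2^l$ we have $\nu(s)^2\ge2^{-l-2}m_l$. Hence
\[
\sum_l\big(2^lR(2^l)\big)^{1/2}\le\sum_l\sum_{j\ge l}2^{(l-j)/2}(2^jm_j)^{1/2}\le4\sum_j(2^jm_j)^{1/2}\le16\int_0^\infty\nu .
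\]
By \eqref{eq:profile}, $H_k\to\infty$. On the other hand, \eqref{eq:nu}, \eqref{eq:leak} and the Cauchy--Schwarz inequality on dyadic intervals give $H_k=O(s_k^{1/8})$. So $R_k(1+H_k)^4$ is bounded. Multiplying $\gamma$ by a constant $\lambda>0$ preserves the hypotheses, and multiplies $R$ by $\lambda^2$ and $H_k$ by $\lambda$. We may therefore assume that
\begin{equation}\label{eq:small}
K^6R_k(1+H_k)^4\le1\quad\text{for all }k .
\end{equation}
In particular, $\nu+G\le C/K$ and $\sum_k\alpha_k^2\le CK^4R_0\le1/4$.

\emph{Step 3: the sequence.} Write $x_i=(u_i,y_i)$ with $u_i\in\RR$ and $y_i=(\zeta_i,z_i)\in\CC\times\RR$. Let $Y(\zeta,z)=(\ii\zeta,-z^2)$. Define
\[
u_i^k=\sum_{l\ge k,\ i_l=i}t_lv_l,\qquad y_i^0=(1,1),\qquad y_{i_k}^{k+1}=y_{i_k}^k+\alpha_kY(y_{i_k}^k),
\]
with the other $y_i$ unchanged at step $k$. For $i=i_k$, this step multiplies $|\zeta_i|^2$ by $1+\alpha_k^2$, turns $\zeta_i$ by $\arctan\alpha_k\in[\alpha_k/2,\alpha_k]$, and increases $1/z_i$ by an amount in $[\alpha_k,2\alpha_k]$. Thus $1\le|\zeta_i|\le2$ and $0<z_i\le1$, and the sequence is bounded. Since $H_k\to\infty$ and $\alpha_k\to0$, some $\zeta_i^k$ accumulates on a whole circle.

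Between indices $k<m$, some block $i$ receives a share $a\ge(H_m-H_k)/p$ of the sum of the $\alpha_l$. If $a\le1$, then $|\zeta_i^m-\zeta_i^k|\ge a/4$. If $a>1$, then $z_i^k-z_i^m\ge(z_i^k)^2/2\ge(1+2H_k)^{-2}/2$. Consequently,
\begin{equation}\label{eq:sep}
\|y^m-y^k\|\ge C^{-1}\min\{H_m-H_k,(1+H_k)^{-2}\}.
\end{equation}

\emph{Step 4: the mean of $u$.} Let $\bar u=\frac1p\sum_iu_i$, and let $\pi u=u-\bar u(1,\dots,1)$. The numbers $\bar u^k$ decrease strictly to $0$. Define a convex $C^1$ function $V$ that vanishes on $(-\infty,0]$ by interpolating $V'(\bar u^k)=G_k$ linearly and taking $V'=G_0$ beyond $\bar u^0$. We have $G_k-G_{k+1}\le C\eta t_k\varepsilon_kG_k$ and $\bar u^k-\bar u^{k+1}=t_kv_k/p\ge t_k\varepsilon_kG_k/C$. With \eqref{eq:leak}, this gives
\begin{equation}\label{eq:V}
0\le V''\le C\eta,\qquad R_k/C\le V(\bar u^k)\le CK^2R_k .
\end{equation}

\emph{Step 5: the remaining variables.} Let $X_k=(\pi u^k,y^k)$ and
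\[
P_k=\Big(\pi\big(v^1_k,\dots,v^p_k\big),\ \big(-(\nu_k+v_k^i)Y(y_i^k)\big)_{i=1}^p\Big).
\]
Define
\[
F_k=-\sum_{l\ge k}\langle P_l,X_{l+1}-X_l\rangle=\sum_{l\ge k}t_l\Big((\nu_l+v_l)^2\|Y(y_{i_l}^l)\|^2+v_l^2-\frac{G_lv_l}p\Big).
\]
Here $1\le\|Y(y_i^l)\|^2\le5$ and $v_l\le G_l$. For large $K$, \eqref{eq:nu} and \eqref{eq:leak} yield
\begin{equation}\label{eq:F}
K^4R_k/C\le F_k\le CK^4R_k,\qquad\|P_k\|^2\le CK^3R_k\le CF_k/K .
\end{equation}
By \eqref{eq:nu} and $\nu+G\le C/K$, we also have
\[
\|X_{k+1}-X_k\|\le C\alpha_k,\qquad\|P_{k+1}-P_k\|\le C\alpha_k/K .
\]

We check \eqref{eq:whitney} with $A=C/K$. Suppose first that $H_m-H_k\le(1+H_k)^{-2}$. Then $H_m-H_k\le C\|X_m-X_k\|$ by \eqref{eq:sep}. Both inequalities follow from the last display and the identity
\[
F_m-F_k-\langle P_k,X_m-X_k\rangle=\sum_{l=k}^{m-1}\langle P_l-P_k,X_{l+1}-X_l\rangle .
\]
In the opposite case, \eqref{eq:sep} and \eqref{eq:small} give $\|X_m-X_k\|^2\ge K^6R_k/C$. Both inequalities then follow from \eqref{eq:F} and $R_m\le R_k$. Lemma~\ref{lem:ext} provides $F\ge0$ with $(C/K)$-Lipschitz gradient, $F(X_k)=F_k$ and $\nabla F(X_k)=P_k$.

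\emph{Step 6: the objective.} By \eqref{eq:V} and \eqref{eq:F}, we can choose $\kappa=CK^4\ge1$ such that $F_k<\kappa V(\bar u^k)$ for all $k$. Fix a concave $C^2$ function $S$ on $\RR_+$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put $M(a,b)=bS(a/b)$ and
\[
h(x)=V(\bar u)+M\big(F(\pi u,y),\kappa V(\bar u)\big)\ \text{ if }\bar u>0,\qquad h(x)=0\ \text{ if }\bar u\le0 .
\]
The two arguments $a(x),b(x)$ of $M$ are nonnegative and have $(C/K)$-Lipschitz gradients, because $\kappa\eta\le C/K$. Hence $\|\nabla a\|^2\le Ca/K$ and $\|\nabla b\|^2\le Cb/K$. The first derivatives of $M$ lie in $[0,2]$, and its second derivatives are at most $C/b$ in absolute value. Both $\partial_aM$ and the second derivatives vanish for $a\ge2b$. By the chain rule, $\nabla h$ is $(C/K)$-Lipschitz on the half-space $\{\bar u>0\}$, and $\|\nabla h\|^2\le Cb/K$ there. So $h$ is $C^1$ with $(C/K)$-Lipschitz gradient on the whole space. We fix $K$ so large that $C/K\le1/2$.

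Near $x^k$ we have $h=V(\bar u)+F(\pi u,y)$. Therefore
\[
\partial_{u_i}h(x^k)=v_k^i,\qquad\nabla_{y_i}h(x^k)=-(\nu_k+v_k^i)Y(y_i^k),
\]
and the sequence of Step 3 satisfies \eqref{eq:bgd}.

\emph{Step 7: the K{\L} property.} Shifting all $u_i$ by the same amount leaves $F(\pi u,y)$ unchanged, and $\partial_bM\ge0$. So, at every point,
\[
\sqrt p\,\|\nabla h(x)\|\ge V'(\bar u),\qquad V(\bar u)\le h(x)\le(1+2\kappa)V(\bar u).
\]
Points with $h>0$ are thus noncritical, and $h$ has every exponent there. At points with $h=0$, \eqref{eq:KL} holds with the desingularizing function
\[
\phi(r)=\sqrt p\,(1+2\kappa)\,V^{-1}\big(r/(1+2\kappa)\big),
\]
where $V^{-1}$ is the concave inverse of $V|_{\RR_+}$. Finally, suppose that $G/R^\vartheta$ is bounded away from zero. On $[\bar u^{k+1},\bar u^k]$ we have $V'\ge G_k/C$ and $V\le CK^2R_k$. So $V'/V^\vartheta$ is bounded away from zero on $(0,\bar u^0]$, and $h$ has exponent $\vartheta$.
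\end{proof}

\begin{theorem}\label{thm:nec}
Fix one of the items {\rm(a)--(d)} of Theorem~\ref{thm:main}, and let a schedule violate its condition on $\tau$. Then there is $h:(\RR^4)^p\to\RR_+$ with $\frac12$-Lipschitz gradient such that $\Psi$ satisfies the K{\L} hypothesis of that item and \eqref{eq:bgd} generates a bounded divergent sequence.
\end{theorem}

\begin{proof}
We choose $E$ and $\gamma$ in Lemma~\ref{lem:construct}. Note that $\tau/(4K^2)\le T-E\le\tau$. Also, the series in \eqref{eq:profile} diverges whenever $\limsup sR(s)>0$, since $R$ is decreasing.

(a) Take $E(s)=(K+s)^{3/4}$, so that $\liminf T(s)/s=0$. Choose $\sigma_n\to\infty$ such that $N_n=T(\sigma_n)$ satisfies $1/\eta\le N_n\le4^{-n}\sigma_n$. Put
\[
\gamma(t)=\sum_{n\ge1}2^{-n}N_n^{-1}e^{-t/N_n}.
\]
Then $\int_0^\infty\gamma=1$, and so $R(s)\le\gamma(T(s))\le1/T(s)\le s^{-3/4}$. The $n$th summand alone gives $R(\sigma_n)\ge4^{-n}/(2e^2N_n)\ge1/(2e^2\sigma_n)$.

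(c) Take $E(s)=(K+s)^{1/\omega}$ and $\gamma(t)=(\omega/\eta+t)^{-(\omega+1)/2}$. Then $R(s)\asymp\min\{\tau(s)^{-\omega},1/s\}$ for $s\ge1$. The divergence of the integral in (c) means that $\sum_l(2^l\tau(2^l)^{-\omega})^{1/2}=\infty$. Truncating the terms at $1$ preserves divergence, so \eqref{eq:profile} holds. Since $(\omega+1)/(2\omega)=\vartheta$, the ratio $\gamma(T)/R^\vartheta$ is constant.

(b) As $\tau(s)\le s$, failure of (b) gives $\omega>1$ such that $\tau(\sigma)\le\sigma^{1/\omega}$ for arbitrarily large $\sigma$. For these $\sigma$, the interval $[\sigma/2,\sigma]$ contributes at least $1/2$ to the integral in (c). The example for (c) therefore applies.

(d) There is $m>0$ such that $\tau(\sigma)\le m\log\sigma$ for arbitrarily large $\sigma$. Put $a=\min\{\eta,1/(8m)\}$ and $b=3/(8a)$. Take $E(s)=b\log(K+b+s)$ and $\gamma(t)=e^{-at}$. Then
\[
R(s)=\frac1{2a}(K+b+s)^{-3/4}e^{-2a(T(s)-E(s))}.
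\]
At those $\sigma$, the exponential factor is at least $\sigma^{-1/4}$. Hence \eqref{eq:profile} holds, and $\gamma(T)/R^{1/2}$ is constant.
\end{proof}

\subsection{A polynomial problem}
The functions above depend on the schedule and need not be semialgebraic. Divergence also occurs for polynomial data with two blocks and bounded Euclidean kernels.

Let $q\ge4$ be even and $(x_1,x_2)=(w,y)\in\CC^2$. Let $f_1$ be the indicator of the closed unit disc, let $f_2=g_1=g_2=0$, and put
\[
h=|y|^{q-2}\big(2|y|^2-\operatorname{Re}(\bar wy^2)\big),\qquad h^-=-\tfrac14\operatorname{Re}\big(e^{\ii\pi/6}\bar wy^2\big),\qquad h^+=h+h^- .
\]
On the feasible set, $h\ge|y|^q$ and $\langle\nabla_yh,y\rangle=qh$. Thus $|\nabla_yh|\ge qh^{1-1/q}$, and $\Psi$ has exponent $\vartheta=1-1/q$. Call $\arg(\bar wy^2)$ the \emph{lag}. Start with $|w|=1$, lag $\pi/3$ and small $r=|y|>0$. Each round consists of one $y$-step followed by several $w$-steps.

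The $y$-step uses the kernel $\frac12|\cdot|^2$. The data are invariant under $(w,y)\mapsto(e^{2\ii\alpha}w,e^{\ii\alpha}y)$, so we may compute at $y=r$ and $w=e^{-\ii\pi/3}$. There
\[
\nabla^2\chi_k=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad\nabla_yh=r^{q-1}\big(\tfrac32q+\ii\sqrt3\big).
\]
The subproblem is coercive, and any minimizer $y^+$ satisfies $|y^+-y|^2\le4h(w,y)\le12r^q$. Its optimality condition $\nabla^2\chi_k\,(y^+-y)=-\nabla_yh(w,y^+)$ then gives
\[
y^+=y\Big(1-\big(a-\ii b+O(r)\big)r^{q-2}\Big),\qquad a=2q-\tfrac2{\sqrt3}>0,\quad b=q-\tfrac4{\sqrt3}>0 .
\]
So $y$ turns counterclockwise, and the lag grows by an amount $\asymp r^{q-2}$.

A $w$-step with kernel $\frac1{2t}|\cdot|^2$, $t\in(0,1]$, projects $w+t|y|^{q-2}y^2$ onto the disc. While the lag lies in $(\pi/4,\pi/2)$, this keeps $|w|=1$ and reduces the lag by an amount $\asymp tr^q$. The least number of steps with $t=1$ that bring the lag to at most $\pi/3$ is therefore $\asymp r^{-2}$. By the intermediate value theorem, the same number of steps with a common $t\in(0,1]$ restores the lag to exactly $\pi/3$. These estimates also bound $t$ away from zero, uniformly over the rounds. Hence Assumption~\ref{ass:kernel} holds with $c_k=1$.

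In round $j$ we have $r^{q-2}\asymp1/j$. So $w$ turns by an angle $\asymp1/j$, and it accumulates on the whole unit circle. The first $j$ rounds take time $s\asymp j^{q/(q-2)}$. Lemma~\ref{lem:clock}(iv) gives
\[
\tau(s)\asymp s^{1-2/q}=s^{1/\omega}.
\]
The integral in (c) thus diverges only logarithmically. Since $q$ is arbitrary, the condition in (b) cannot be relaxed to $\tau(s)\ge s^{1-\epsilon}$ for any fixed $\epsilon>0$, even for semialgebraic problems.

\section{Conclusions}\label{sec:con}
We have determined the block orders and proximal parameters for which the K{\L} convergence theorem of UBAMA holds. A single function of the schedule, the effective time, decides the question for general K{\L} problems and for each exponent in $[1/2,1)$, and it also gives the rates. As in \cite{HZ}, we assume bounded iterates and kernels that are uniformly strongly convex and uniformly well conditioned. For semialgebraic data, condition (b) is sufficient and its power of $s$ is optimal. We do not know whether every schedule that violates (b) admits a semialgebraic counterexample.

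\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality, \emph{Math. Oper. Res.} 35 (2010), 438--457.
\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of $1$-jets in Hilbert and superreflexive spaces, \emph{J. Funct. Anal.} 274 (2018), 3003--3032.
\bibitem{BP} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.} 195 (2022), 553--603.
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014), 459--494.
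\bibitem{CFS} H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536, 2026.
\bibitem{CPR} E. Chouzenoux, J.-C. Pesquet and A. Repetti, A block coordinate variable metric forward--backward algorithm, \emph{J. Global Optim.} 66 (2016), 457--485.
\bibitem{FGP} P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates, \emph{J. Optim. Theory Appl.} 165 (2015), 874--900.
\bibitem{HZ} H. He and Z. Zhang, A unified Bregman alternating minimization algorithm for generalized DC programming with application to imaging data, arXiv:2209.07323, 2022.
\bibitem{LTP} P. Latafat, A. Themelis and P. Patrinos, Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems, \emph{Math. Program.} 193 (2022), 195--224.
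\bibitem{LPT} T. Liu, T. K. Pong and A. Takeda, A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection, \emph{Comput. Optim. Appl.} 73 (2019), 69--100.
\bibitem{PZHL} C. Pan, Y. Zhou, H. He and C. Ling, An inertial Bregman proximal DC algorithm for generalized DC programming with application to data completion, arXiv:2409.05069, 2024.
\bibitem{Powell} M. J. D. Powell, On search directions for minimization algorithms, \emph{Math. Program.} 4 (1973), 193--201.
\bibitem{Rand} \emph{Randomized block and parallel proximal linearization without mandatory sweeps}, arXiv:2612.27491, 2026.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Shen} Z. Shen, $L^p$ estimates for Schr\"odinger operators with certain potentials, \emph{Ann. Inst. Fourier} 45 (1995), 513--546.
\bibitem{XY} Y. Xu and W. Yin, A globally convergent algorithm for nonconvex optimization based on block coordinate update, \emph{J. Sci. Comput.} 72 (2017), 700--734.
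\end{thebibliography}

\end{document}
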